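\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{defin}{Definition}
\DeclareMathOperator{\Agr}{Agr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{\bf How Many Leaves of a Distilled Decision Tree Are Correct?\\ \large Thresholds for Generic Smooth Regression Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree distilled from a black-box model is often read as a description of the data, on the grounds that the black box predicts well. We determine how much of the tree this reasoning justifies. The target is the greedy squared-error tree of the regression function under the uniform measure on a cube. A tree recovers $L=2^K$ leaves if a random input follows the same $K$-step decision path in it as in the target, with probability tending to one. The regression function has $d$ relevant covariates and satisfies a regularity condition, which we prove for almost every $C^3$ function under any Gaussian law of full support. For $2\le r<\infty$, every teacher with $L^r$ error at most $\delta\to0$ recovers $L$ leaves if and only if $L=o(\delta^{-dr/(r+1)})$. For $r=\infty$ the threshold is $(\delta\log(1/\delta))^{-d}$. The teacher need not be continuous. Given $n$ observations with uniform design on $[0,1]^d$, Gaussian noise and H\"older smoothness $\beta>1$, distillation from a sup-norm optimal teacher recovers $n^{d\beta/(2\beta+d)}$ leaves up to logarithmic factors, and this exponent is locally minimax. CART fitted directly to the same data recovers only $o(n^{d/(d+2)})$ leaves. In this setting, distillation therefore increases the number of correct leaves by a power of $n$, sometimes beyond $n$ itself.
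\end{abstract}

\section{Introduction}\label{sec:intro}

Forests, kernel machines and neural networks often predict better than a single decision tree, but a tree is much easier to read. Knowledge distillation \citep{hinton} is a way to use both. A black-box teacher is fitted to the data, it labels a large set of artificial inputs, and a tree is grown on these pseudo-data \citep{craven,shang,bastani}. The tree is then used to make statements about the population, such as which covariates matter and where the cutoffs lie. This practice rests on two beliefs. One is that an accurate teacher yields an accurate tree. The other is that the detour through the teacher yields a better tree than the data would have given directly.

Much of the theory of distilled trees concerns the randomness of the pseudo-data. \citet{zzh} and \citet{zxh} use hypothesis tests to decide how much pseudo-data makes the student reproducible. \citet{lulee} introduce the knowledge distillation decision tree (KDDT) and study the convergence of a single split, with the teacher held fixed. They also raise the questions that we take up. They warn that the error of one split passes to all its descendants and may grow quickly with depth. They recommend distillation when the teacher out-predicts simple models. In a simulation, they find the KDDT closer than an ordinary decision tree (ODT) to the partition grown on the true function.

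For a stump fitted directly to data from a smooth model, \citet{by} and \citet{bm} prove cube-root convergence. \citet{horowitz} shows in a related threshold problem that smoothing can beat this rate. The work closest to ours is that of \citet{htk}. In the smooth case they bound the error of a distilled split by $O_p(n^{-1/3}+\delta^{2/3})$, where $\delta$ is the $L^2$ error of the teacher. They also prove consistency for a fixed number of rules under a separability assumption, and express the benefit of distillation as a ratio of asymptotic variances. The exponent $2/3$ for one split is thus due to them. To our knowledge, no earlier result says how large a distilled tree can be while remaining correct, or separates distillation from direct fitting in the order of this size.

We do both, for squared-error trees under the uniform measure and for smooth regression functions that are \emph{regular}, meaning that their own greedy tree has no ties or degenerate splits. We find the exact order of the number of leaves guaranteed by a given $L^r$ accuracy of the teacher, $2\le r\le\infty$. In the Gaussian regression model with uniform design and smoothness $\beta>1$, we show that distillation from a standard teacher is locally minimax up to logarithms, while direct fitting loses a power of the sample size. Regularity constrains infinitely many nodes, so it is not evident that it is typical. We prove that almost every smooth function has it, in the sense of Gaussian measures.

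Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:results} describes the results and the mechanism behind them. Section~\ref{sec:apply} applies them to the choice of a teacher, and Section~\ref{sec:dis} discusses their limits. The formal theorems and all proofs are in Appendix~\ref{app}.

\section{Distilled Trees and the True Tree}\label{sec:setup}

\subsection{The Distillation Setting}

\begin{itemize}
\item \textbf{Truth.} A regression function $\mu$ on $[0,1]^p$ that depends on the first $d\le p$ covariates. The tree algorithm is not told which covariates these are.
\item \textbf{Teacher.} Any measurable function $f$ on $[0,1]^p$ with finite error $\delta=\|f-\mu\|_r$, where $2\le r\le\infty$. For $r=2$, $\delta^2$ is its excess mean squared error (MSE) on uniform inputs.
\item \textbf{Student.} The greedy tree of $f$, computed exactly or from uniform pseudo-data.
\item \textbf{Target.} The greedy tree of $\mu$, which we call the true tree.
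\item \textbf{Data.} When a sampling model is needed, we take $p=d$ and
\begin{equation}\label{eq:model}
Y_i=\mu(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\sigma>0$, the $X_i$ are uniform on $[0,1]^d$, the $\varepsilon_i$ are standard normal, and all are independent.
\end{itemize}

\subsection{Tree Structure Recovery}

\subsubsection{Prerequisites}

A box $A=\prod_j[a_j,b_j]$ has volume $|A|$, widths $w_j=b_j-a_j$ and center $m(A)$. A split $(j,u)$, with $0<u<1$, cuts it at $x_j=t=a_j+uw_j$. Let $g_L$ and $g_R$ be the means of a function $g$ on the two parts, and put
\[
D_g(A;j,u)=\sqrt{u(1-u)}\,(g_R-g_L).
\]
The split reduces the integrated squared error by $\Delta_g=|A|D_g^2$.

\begin{defin}[Greedy tree]
An infinite binary tree of boxes with root $[0,1]^p$ is \emph{$\tau$-greedy} for $g$ if, at every node, $\Delta_g^{1/2}$ at the chosen split is within $\tau$ of its maximum. It is \emph{greedy} if $\tau=0$. We write $T(g)$ for a greedy tree, with ties broken in any way.
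\end{defin}

CART \citep{cart} on $N$ observations maximizes
\[
\widehat\Delta=\frac{N_LN_R}{N(N_L+N_R)}(\bar Y_R-\bar Y_L)^2,
\]
where $N_L,N_R$ are the counts in the children and $\widehat\Delta=0$ if a child is empty. We use a concentration result of \citet[Section 2.6]{xct}. Suppose the observations are independent and identically distributed, the inputs are uniform, and the response has regression function $g$ and conditional sub-Gaussian norm at most $\kappa$. Then, for a universal constant $C$ and with probability at least $1-1/N$,
\begin{equation}\label{eq:conc}
|\widehat\Delta^{1/2}-\Delta_g^{1/2}|\le C\kappa\sqrt{p\log(Np)/N}\quad\text{for all boxes and splits.}
\end{equation}
On this event CART is $\tau$-greedy for $g$, with $\tau$ twice the right side. This covers both a student grown on pseudo-data from a bounded teacher ($g=f$) and the ODT grown on the data \eqref{eq:model} ($g=\mu$).

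\subsubsection{Measure of agreement}

The \emph{label} of a node lists the split variables on the path from the root, together with the side taken at each step. Let $A_v$ and $A'_v$ be the boxes with label $v$ in trees $T$ and $T'$. An absent label has the empty box.

\begin{defin}[Agreement and recovery]
The agreement of $T$ and $T'$ at depth $K$ is
\[
\Agr_K(T,T')=\sum_{|v|=K}|A_v\cap A'_v|=1-\frac12\sum_{|v|=K}|A_v\triangle A'_v|.
\]
A sequence of possibly random trees $T_n'$ \emph{recovers $L_n=2^{K_n}$ leaves} if $E\Agr_{K_n}(T(\mu),T_n')\to1$.
\end{defin}

Agreement is the probability that a uniform input receives the same chain of variables and answers from both trees. It is nonincreasing in $K$, and $1-\Agr_K$ satisfies the triangle inequality. Recovery requires the faces of most leaves to be located to within a vanishing fraction of the leaf width.

\subsubsection{Regular functions}

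The true tree has no reason to split an irrelevant covariate, so we regard its nodes as boxes in $[0,1]^d$. For a linear function with gradient $\gamma$, the best split bisects the side with the largest $|\gamma_j|w_j$. A tie can occur further down only if the ratio of two such products is a power of two. We therefore set
\[
\theta(A,\gamma)=\min_{i\ne j\le d}\dist\Big(\log_2\frac{|\gamma_i|w_i}{|\gamma_j|w_j},\,\mathbb Z\Big),
\]
with $\theta=1/2$ if $d=1$. Let $A_k(x)$ be the node of $T(\mu)$ at depth $k$ that contains $x$.

\begin{defin}[Regular function]\label{def:reg}
A function $\mu\in C^{1,\alpha}([0,1]^d)$, $0<\alpha\le1$, is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Every node of $T(\mu)$ has a unique optimal split, and $\partial_u^2D_\mu\ne0$ at that split.
\item[(R2)] For almost every $x$, we have $\diam A_k(x)\to0$, all $d$ partial derivatives of $\mu$ are nonzero at $x$, and $\limsup_k\theta(A_k(x),\nabla\mu(x))>0$.
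\end{itemize}
\end{defin}

Condition (R1) is the unique optimal split assumption of \citet{lulee}, with the usual curvature condition added. Condition (R2) excludes ties in the limit of infinite depth. No uniform margin is assumed, and $\mu$ may have critical points and interactions of any order. A linear function is regular if its $d$ slopes are nonzero and no ratio of two absolute slopes is an integer power of two. Theorem~\ref{th:generic} shows that regularity holds almost surely under every Gaussian measure of full support on $C^3$. An example is the Gaussian process with squared exponential kernel.

\section{The Number of Recoverable Leaves}\label{sec:results}

\subsection{Thresholds}

Table~\ref{tab} collects the results. In its first two rows, recovery holds for all teachers of the given accuracy if and only if $L$ is of smaller order than the threshold. In the last two rows, recovery fails at the threshold and holds below it by a logarithmic factor. Failure means that the expected agreement stays bounded away from one.

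\begin{table}[h]
\centering\small
\caption{Thresholds for the number of leaves when the truth is regular. The last two rows assume model \eqref{eq:model}. The third is minimax over shrinking $C^\beta$ neighborhoods of the truth, $\beta>1$. The positive part of the fourth requires $d\ge2$.}\label{tab}
\begin{tabular}{lll}
\toprule
Source of the tree & Threshold & Result\\
\midrule
Arbitrary teacher with $L^r$ error $\delta$, $2\le r<\infty$ & $\delta^{-dr/(r+1)}$ & Theorems \ref{th:upper}, \ref{th:sharp}\\
Arbitrary teacher with $L^\infty$ error $\delta$ & $(\delta\log(1/\delta))^{-d}$ & Theorems \ref{th:upper}, \ref{th:sharp}\\
Best procedure; attained by distillation & $n^{d\beta/(2\beta+d)}$ & Theorem \ref{th:minimax}\\
CART on the observed data & $n^{d/(d+2)}$ & Theorem \ref{th:odt}\\
\bottomrule
\end{tabular}
\end{table}

The first two rows do not depend on the number $p-d$ of irrelevant covariates, even if the teacher uses them. They refer to the exact greedy tree of the teacher. For a bounded teacher, \eqref{eq:conc} and Theorem~\ref{th:upper} show that a pseudo-sample of size polynomial in $L$ and $p$ gives the same guarantee.

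\subsection{Error Propagation}

A typical true node at depth $k$ has widths of order $h_k=2^{-k/d}$, and $\mu$ is nearly linear on it. If its faces move, the optimal threshold moves by about the average displacement of the two faces parallel to the cut. Averaging does not enlarge errors. The largest displacement $E_k$ along a path therefore satisfies
\[
E_{k+1}\le(1+Ch_k^\alpha)E_k+(\text{new error due to the teacher}),
\]
and the product of all the amplification factors is finite. Along such a path, an error is amplified by a bounded factor however deep the tree is. The tree becomes wrong when its leaves shrink to the size of the errors already made.

The new error at depth $k$ is at most of order $h_k^{1/(r+1)}\delta^{r/(r+1)}$. For $r<\infty$ these terms are summable, and the top of the tree dominates. For $r=\infty$ every level can contribute $\delta$, which produces the logarithm. Averaging does not remove errors either: it nearly conserves the mean displacement over a level. This fact gives the lower bounds in Theorems~\ref{th:sharp} and~\ref{th:minimax}.

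\section{Applications}\label{sec:apply}

Throughout this section the truth is regular, and statements involving $n$ refer to model \eqref{eq:model}.

\subsection{Deciding Whether to Distill}

Suppose the teacher has excess MSE of order $n^{-a}$. By Theorem~\ref{th:upper}, its tree recovers any $o(n^{ad/3})$ leaves. By Theorem~\ref{th:odt}, it therefore beats the ODT whenever
\[
a>\frac{3}{d+2}.
\]
If $d\ge2$ and $0<a<3/(d+2)$, Theorem~\ref{th:sharp} supplies a teacher of that accuracy whose tree fails at a size that the ODT recovers. For a guarantee based on MSE alone, the break-even point is thus the $3/2$ power of the familiar histogram rate $n^{-2/(d+2)}$.

A teacher that is optimal in the sup norm beats the ODT for every $d\ge1$ and $\beta>1$. For $d=\beta=4$, it recovers $n^{4/3}$ leaves and the ODT recovers $n^{2/3}$, both up to logarithms. There are more correct leaves than observations whenever $(d-2)(\beta-1)>2$. Most of these leaves contain no data and are determined through the smoothness of $\mu$.

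\subsection{Choosing Between Teachers}

Test MSE can rank teachers in the wrong order. Let $f_1$ have $L^2$ and $L^\infty$ errors both of order $\delta$. Let $f_2$ be the teacher of Theorem~\ref{th:sharp} with $L^2$ error at most $\delta^{5/4}$. Then $f_2$ has the much smaller MSE. Its tree fails at $L\asymp\delta^{-5d/6}$, while the tree of $f_1$ is correct up to nearly $\delta^{-d}$ leaves. An error concentrated near a cutoff costs little in MSE but moves the leaves below that cutoff.

By the triangle inequality, two students that each recover $L$ leaves also agree with each other at that size. Below the thresholds, the explanation is therefore stable under a change of teacher, of pseudo-data, or of the observed data.

\section{Discussion}\label{sec:dis}

For regular regression functions, an accurate teacher gives an accurate tree, at a size determined by the norm in which the teacher is accurate. A suitable teacher also passes on smoothness information that direct greedy fitting cannot use.

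The results are asymptotic, and their constants depend on $\mu$ through the near ties in its tree. They concern continuous covariates, the uniform reference measure and the squared-error criterion. Functions with jumps are not regular, nor are functions whose symmetries produce exact ties. The negative statements about teachers are worst-case statements, and a particular teacher may do better than its error norm guarantees. Logarithmic gaps remain in Theorems~\ref{th:minimax} and~\ref{th:odt}. A data-driven estimate of the recoverable depth would be a useful next step.

\appendix
\section{Theorems and Proofs}\label{app}

We write $h_k=2^{-k/d}$, and $\|A'-A\|$ for the largest distance between corresponding faces of two boxes. The $L^r$ norm for the uniform probability on $A$ is $\|\cdot\|_{r,A}$. Positive constants $c$ and $C$ may change from line to line. They never depend on depths, on $p$, on $n$ or on the teacher.

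Let $\bar g(t)$ be the mean of $g$ on the slice $A\cap\{x_j=t\}$, and define
\[
F_g(A;j,t)=\bar g(t)-\tfrac12(g_L+g_R).
\]
The equation $F_g=0$ is the usual first-order condition for a split \citep{bm}. Both $D_g$ and $F_g$ are linear in $g$. The number $D_g$ is the inner product of $g$ with a step function of mean zero and norm one. For $g\in L^2$, it is locally absolutely continuous in $u$ and tends to zero at both ends, so an optimal split exists. The Cauchy--Schwarz inequality and differentiation give
\begin{equation}\label{eq:basic}
|D_g|\le\|g\|_{2,A},\qquad \partial_uD_g=-\frac{F_g}{\sqrt{u(1-u)}}\quad\text{for almost every }u.
\end{equation}
Each of $\bar g(t),g_L,g_R$ can be written as $\int g(x(z))\,dz$ over the unit cube, where $x(z)$ is affine in the faces and in $t$, with coefficients in $[0,1]$. Hence, for $g\in C^1$, the function $F_g$ is $C^1$ in $(A,t)$, with derivatives bounded by $C\sup_A|\nabla g|$.

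\subsection{The true tree}

The first two lemmas describe small nodes. That population splits are perturbations of the midpoint goes back to \citet{klus}. For linear functions, the rule that selects the variable is the shifted count rule of \citet{mei}.

\begin{lemma}\label{lem:small}
Let $\mu\in C^1$, let $\gamma\in\mathbb R^d$ have nonzero entries, and suppose $\sup_A|\nabla\mu-\gamma|\le\omega\min_j|\gamma_j|$. If $\omega$ is below a constant depending only on $d$, then for each $j\le d$:
\begin{itemize}
\item[(i)] $\partial_tF_\mu(A;j,t)/\gamma_j\in[1/4,3/4]$ for all $t$;
\item[(ii)] $|D_\mu(A;j,\cdot)|$ has a unique maximizer $u_j=1/2+O(\omega)$, its maximum is $M_j=|\gamma_j|w_j(1+O(\omega))/4$, and $M_j-|D_\mu(A;j,u)|\ge|\gamma_j|w_j(u-u_j)^2/4$;
\item[(iii)] if $t_j$ is the corresponding threshold, the derivatives of $t_j-m_j(A)$ with respect to the faces of $A$ are $O(\omega)$.
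\end{itemize}
\end{lemma}

\begin{proof}
We may assume $\gamma_j>0$. With $\tilde\mu(x)=\mu(x)-\gamma\cdot x$,
\[
F_\mu=\tfrac12\gamma_j(t-m_j(A))+F_{\tilde\mu}.
\]
The derivatives of $F_{\tilde\mu}$ are $O(\omega\gamma_j)$, which gives (i). The slice means of $\tilde\mu$ vary by at most $\omega\gamma_jw_j$, so $|F_{\tilde\mu}|\le\omega\gamma_jw_j$. Thus $F_\mu$ has a single zero, at $u_j=1/2+O(\omega)$. The implicit function theorem gives (iii).

The slice mean of $\mu$ has derivative $\gamma_j(1+O(\omega))$, so $\mu_R-\mu_L=\gamma_jw_j(1+O(\omega))/2>0$. This gives the value at $u_j$. Finally, $|F_\mu|\ge\gamma_jw_j|u-u_j|/4$, and $F_\mu$ has the sign of $u-u_j$. Integrating \eqref{eq:basic} completes (ii).
\end{proof}

\begin{lemma}\label{lem:branch}
Let $\|\mu\|_{C^{1,\alpha}}\le\Lambda$, $x\in A$, $\gamma=\nabla\mu(x)$ and $\min_j|\gamma_j|\ge g_0>0$. Put $W_j=|\gamma_j|w_j$. With constants depending only on $(d,\alpha,\Lambda,g_0)$, if $\diam A\le c$, then every branch $A=A_0\supset A_1\supset\cdots$ of greedy splits of $\mu$ has these properties:
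\begin{itemize}
\item[(i)] $\diam A_l\le C2^{-cl}\diam A$, and the side of $A_l$ that is split has length at least $c\diam A_l$;
\item[(ii)] $\log_2w_j(A_l)=\log_2w_j(A)-N_j(l)+O((\diam A)^\alpha)$, where $N_j(l)$ counts the splits on $j$ in the first $l$ steps;
\item[(iii)] the ratio $\min_jW_j/\max_jW_j$ never falls below the smaller of $1/8$ and its initial value.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:small}, each split has $u\in[1/4,3/4]$ and uses a variable with $W_j\ge\frac12\max_iW_i$. This gives (iii) and the second part of (i).

Let $W$ be the current maximum. If the maximum still exceeded $0.9W$ after $3d+1$ more steps, each of these steps would have split a variable with $W_j>0.45W$. But some variable is split four times, and before its fourth split $W_j\le(3/4)^3W<0.45W$. The maximum therefore decays geometrically, which proves (i).

Now apply Lemma~\ref{lem:small} with the gradient at a point of $A_l$. The split of $A_l$ has $u=1/2+O((\diam A_l)^\alpha)$. Taking logarithms and summing with (i) gives (ii).
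\end{proof}

The next lemma turns regularity into bounds that are uniform in depth, and uniform over nearby functions.

\begin{lemma}\label{lem:good}
Let $\mu_0$ be regular, $\Lambda\ge\|\mu_0\|_{C^{1,\alpha}}$ and $\eta>0$. There are constants and finitely many labels with the following properties. If $\|\mu\|_{C^{1,\alpha}}\le\Lambda$ and $\|\mu-\mu_0\|_\infty\le c$, then $T(\mu)$ has nodes with these labels, called \emph{anchors}. They have disjoint interiors and total volume at least $1-\eta$.

Call the anchors, their ancestors and their descendants \emph{good}. Let $A$ be a good node of depth $k$ with split variable $j$, and let $A'\subset[0,1]^d$ be a box with $\|A'-A\|\le ch_k$. Then:
\begin{itemize}
\item[(a)] all $d$ widths of $A$ and $A'$ lie in $[ch_k,Ch_k]$;
\item[(b)] $\mu$ has a unique optimal split $(j,u^*)$ on $A'$, with $u^*\in[c,1-c]$ and $M:=|D_\mu(A';j,u^*)|\ge ch_k$, and for all $i\le p$ and $u$,
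\[
M-|D_\mu(A';i,u)|\ge\begin{cases}ch_k,&i\ne j,\\ ch_k(u-u^*)^2,&i=j;\end{cases}
\]
\item[(c)] the threshold $t(A')$ of this split satisfies
\[
t(A')-t(A)=m_j(A')-m_j(A)+O(h_k^\alpha\|A'-A\|);
\]
\item[(d)] if $A$ is contained in an anchor $Q$, then Lemma~\ref{lem:small} applies on $A'$ with a vector $\gamma$ depending only on $Q$ and $\mu$. All nodes of one depth in $Q$ split the same variable, and each of the $d$ variables is split in any $C$ consecutive levels.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Choice of anchors.} By (R2), for almost every $x$ there are $g_0,\theta_0>0$ and arbitrarily small nodes $Q$ of $T(\mu_0)$ such that
\begin{equation}\label{eq:anchor}
x\in\operatorname{int}Q,\qquad\min_j|\partial_j\mu_0(x)|>g_0,\qquad\theta(Q,\nabla\mu_0(x))>\theta_0.
\end{equation}
Take $Q$ small enough, in terms of $(d,\alpha,\Lambda,g_0,\theta_0)$, that Lemmas~\ref{lem:small} and~\ref{lem:branch} apply to all boxes within distance $2\diam Q$ of $x$, with error terms that are a small multiple of $\theta_0$. There are countably many nodes, and any two are nested or have disjoint interiors. So finitely many disjoint such $Q$ have total volume greater than $1-\eta$.

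\emph{Above the anchors.} On the ball of radius $\Lambda$ in $C^{1,\alpha}$, uniform convergence implies $C^1$ convergence. Let $A^0$ be one of the finitely many strict ancestors of the anchors in $T(\mu_0)$, and let $(\mu,A')\to(\mu_0,A^0)$. Rescaling boxes to the unit cube and using \eqref{eq:basic} shows that $D_\mu(A';\cdot)\to D_{\mu_0}(A^0;\cdot)$ uniformly. The limit vanishes at the ends, and its modulus has a unique maximizer. All splits outside a fixed small neighborhood of this maximizer therefore lose by a fixed amount.

Inside that neighborhood, $\partial_tF_\mu$ is bounded away from zero, by (R1) and continuity. By \eqref{eq:basic} the maximizer is unique and has quadratic growth. By the implicit function theorem it is uniformly Lipschitz in $A'$. It also converges to the maximizer for $(\mu_0,A^0)$. Since $k$ is bounded here, (a)--(c) follow by induction from the root. The nodes of $T(\mu)$ with the anchor labels converge to those of $T(\mu_0)$. So for $\mu$ near $\mu_0$ they satisfy the volume bound, and \eqref{eq:anchor} holds with $\mu$ in place of $\mu_0$.

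\emph{Inside an anchor.} Put $\gamma=\nabla\mu(x)$. By Lemma~\ref{lem:branch}(ii), at each descendant of $Q$ and for $i\ne j$, the number $\log_2(W_i/W_j)$ is within $\theta_0/4$ of
\[
\log_2\big(W_i(Q)/W_j(Q)\big)-N_i+N_j,
\]
which has modulus at least $\theta_0$. The largest $W_j$ thus exceeds the others by a factor $2^{3\theta_0/4}$, and its index is determined by the counts. By Lemma~\ref{lem:small}(ii), this variable is split. By induction, the counts are the same at all nodes of a level.

Lemma~\ref{lem:branch}(ii) gives $|A|\asymp2^{-k}$, and Lemma~\ref{lem:branch}(iii) bounds the aspect ratio. This proves (a), and (a) forces every variable to be split with bounded gaps. Passing from $A$ to $A'$ changes each $W_i$ by a factor close to one. Hence (b) and (d) follow from Lemma~\ref{lem:small}. For (c), apply Lemma~\ref{lem:small}(iii) along the segment of boxes from $A$ to $A'$, with the gradient at $m(A)$ and $\omega=O(h_k^\alpha)$.
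\end{proof}

\subsection{An arbitrary teacher}

\begin{lemma}\label{lem:step}
Let $A,A',j,k$ be as in Lemma~\ref{lem:good}, with $A'$ extended by $[0,1]^{p-d}$. Let $e=f-\mu$ and $\nu=\|e\|_{r,A'}$, where $2\le r\le\infty$. Consider a split of $A'$ at which $|D_f|$ is within $\tau'$ of its maximum. If $\nu+\tau'\le ch_k$, this split uses variable $j$, and its threshold $t'$ satisfies
\[
|t'-t(A')|\le C\big(h_k^{1/(r+1)}\nu^{r/(r+1)}+\sqrt{h_k\tau'}\big).
\]
For $r=\infty$ the first term is read as $\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $|D_e|\le\nu$ for every split. So $|D_\mu|\ge M-2\nu-\tau'$ at the chosen split. By Lemma~\ref{lem:good}(b), the split uses variable $j$, and its position $u'$ satisfies $(u'-u^*)^2\le C(\nu+\tau')/h_k$.

Between $u'$ and $u^*$, the product $u(1-u)$ is bounded below and $|F_\mu|\le Ch_k$. Since $M\ge ch_k$, both $D_\mu$ and $D_f$ have one common sign on this short interval, say positive. Therefore
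\[
ch_k(u'-u^*)^2\le D_\mu(u^*)-D_\mu(u')\le D_e(u')-D_e(u^*)+\tau'.
\]
On the same interval $|F_e|\le|\bar e|+C\nu$. By Jensen's inequality, $\bar e$ has $L^r(du)$ norm at most $\nu$. Then \eqref{eq:basic} and H\"older's inequality give
\[
|D_e(u')-D_e(u^*)|\le C\nu|u'-u^*|^{1-1/r}.
\]
It follows that $|u'-u^*|\le C\{(\nu/h_k)^{r/(r+1)}+(\tau'/h_k)^{1/2}\}$. Multiply by $w_j\le Ch_k$.
\end{proof}

Let $v$ be a good label of depth $k$ that is also present in the student, and put $E_v=\|A'_v-A_v\|$. Suppose $E_v\le ch_k$ and the student splits the same variable, at $t'_v$. We call $\xi_v=t'_v-t(A'_v)$ the \emph{new error}. By Lemma~\ref{lem:good}(c), each child $v'$ of $v$ satisfies
\begin{equation}\label{eq:rec}
E_{v'}\le(1+Ch_k^\alpha)E_v+|\xi_v|,\qquad\text{and}\qquad\prod_{k\ge0}(1+Ch_k^\alpha)<\infty.
\end{equation}

\begin{thm}[Recovery from an arbitrary teacher]\label{th:upper}
Let $\mu_0$ be regular, $\Lambda\ge\|\mu_0\|_{C^{1,\alpha}}$, $2\le r\le\infty$ and $\eta>0$. There is $C=C(\mu_0,d,\alpha,\Lambda,r,\eta)$ such that the following holds for every $p\ge d$. Let $\mu$ be a function of the first $d$ covariates with $\|\mu\|_{C^{1,\alpha}}\le\Lambda$ and $\|\mu-\mu_0\|_\infty\le1/C$. Let $\|f-\mu\|_r\le\delta\le1$, and let $T'$ be $\tau$-greedy for $f$. Then for all $K\ge1$,
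\[
1-\Agr_K(T(\mu),T')\le\eta+C2^{K/d}\Big(S_r+\tau^{1/2}\sum_{k<K}2^{k(d-2)/(4d)}\Big),
\]
where $S_r=\delta^{r/(r+1)}$ for $r<\infty$ and $S_\infty=K\delta$.

In particular, define
\[
L_r(\delta)=\delta^{-dr/(r+1)}\quad(r<\infty),\qquad L_\infty(\delta)=(\delta\log(1/\delta))^{-d}.
\]
If $\mu$ is regular, $\|f_n-\mu\|_r\le\delta_n\to0$ and $2^{K_n}=o(L_r(\delta_n))$, then $T(f_n)$ recovers $2^{K_n}$ leaves.
\end{thm}

\begin{proof}
Let $S$ be the expression in parentheses. We may assume $S\le c_0h_K$ for a small constant $c_0$, since otherwise the bound is trivial. Apply Lemma~\ref{lem:good} with $\eta/2$.

For $r<\infty$, let $G(y)$, $y\in[0,1]^d$, be the integral of $|f-\mu|^r$ over the irrelevant covariates, extended by zero outside the cube. By the Hardy--Littlewood inequality in $\mathbb R^d$, the maximal function of $G$ is at most $C\delta^r/\eta$ on a set $U\subset[0,1]^d$ of volume at least $1-\eta/2$. For $r=\infty$, let $U=[0,1]^d$. The good nodes of depth $K$ that meet $U$ have total volume at least $1-\eta$.

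Fix one such node and a point $y\in U$ in it. We show by induction along its path that the student has the same labels and that $E_v\le C_1S$, where $C_1$ does not depend on $c_0$. Suppose this holds down to depth $k<K$. If $c_0$ is small, then $E_v\le ch_k$. So $A'_v$ has volume at least $ch_k^d$ and lies within distance $Ch_k$ of $y$. This gives $\nu\le C\delta$. The slack in Lemma~\ref{lem:step} is $\tau'=\tau|A'_v|^{-1/2}\le C\tau2^{k/2}$. Since $\delta\le S$ and $\sqrt{h_k\tau'}\le CS$, the lemma applies when $c_0$ is small. The student therefore splits the correct variable, and
\[
|\xi_v|\le C\big(h_k^{1/(r+1)}\delta^{r/(r+1)}+\tau^{1/2}2^{k(d-2)/(4d)}\big).
\]
These bounds sum over $k<K$ to at most $CS$, so \eqref{eq:rec} closes the induction.

At depth $K$, Lemma~\ref{lem:good}(a) gives $|A_v\cap A'_v|\ge(1-CS/h_K)|A_v|$. Summing over the selected nodes proves the inequality. For the last statement, let $n\to\infty$ and then $\eta\to0$, noting that $K_n=O(\log(1/\delta_n))$.
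\end{proof}

We record one further consequence of this proof. If $r=\infty$, $\tau=0$ and $K\delta\le c_0h_K$, then every good label of depth $k\le K$ is present in the student, and
\begin{equation}\label{eq:sup}
E_v\le Ck\delta.
\end{equation}

\subsection{Lower bounds for teachers}

In this subsection $\mu$ is regular, and all teachers depend only on the first $d$ covariates. Fix an anchor $Q$ from Lemma~\ref{lem:good} with $\eta=1/2$. Replacing $\mu$ by $-\mu$ does not change its tree, so we assume that the vector $\gamma$ of $Q$ has $\gamma_1>0$. Let $z_v=m_1(A'_v)-m_1(A_v)$ be the displacement of a center in the first coordinate.

\begin{lemma}\label{lem:mean}
Let $B\subset Q$ be a node of depth $k<K$, and let $T'=T(\mu+e)$ with $e$ bounded. Suppose $T'$ contains the labels of $B$ and of all its descendants down to depth $K$, each with $E_v\le ch_K$.
\begin{itemize}
\item[(i)] If such a node of depth less than $K$ splits variable $j$, and $F_e(A'_v;j,\cdot)$ is continuous, then $\xi_v=-F_e(A'_v;j,t'_v)/\kappa_v$ with $\kappa_v/\gamma_j\in[1/4,3/4]$.
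\item[(ii)] The descendants of $B$ at depth $K$ satisfy $\sum_v|A_v\triangle A'_v|\ge c2^{-k}|Z|/h_K$, where
\[
Z=z_B+\frac12\sum_l\ \avg_{|v|=l}\big(\xi_v+O(h_l^\alpha E_v)\big).
\]
The sum is over the levels $k\le l<K$ that split variable $1$. The unweighted average is over the nodes of that level in $B$.
\end{itemize}
\end{lemma}

\begin{proof}
At the student's threshold, $F_\mu+F_e=0$ by \eqref{eq:basic}. At $t(A'_v)$, $F_\mu=0$. The mean value theorem and Lemma~\ref{lem:small}(i) give (i).

If $v$ splits a variable other than $1$, both children have displacement $z_v$. If it splits variable $1$ at $t$, the first coordinates of the children's centers have average $(m_1+t)/2$. By Lemma~\ref{lem:good}(c), their displacements then have average $z_v+\frac12(\xi_v+O(h_l^\alpha E_v))$. Hence $Z$ is the average of $z_v$ at depth $K$.

At that depth, one of the two faces normal to the first axis moves by at least $|z_v|$. The cross-sections of $A_v$ and $A'_v$ share an area of at least $ch_K^{d-1}$. So $|A_v\triangle A'_v|\ge ch_K^{d-1}|z_v|$. Sum over the $2^{K-k}$ labels and use $h_K^d=2^{-K}$.
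\end{proof}

Fix $\phi\in C_c^\infty((-1,1))$ with $\phi(0)=1$ and $\int\phi=0$. Fix $\chi\in C_c^\infty((0,1)^{d-1})$ with $\int\chi=1$, taking $\chi=1$ if $d=1$. For a node $B\subset Q$ that splits variable $1$ at $t_B$, define the bump
\[
e_B(x)=s\,\phi\Big(\frac{x_1-t_B}{\rho}\Big)\,\chi\Big(\frac{x_2-a_2}{w_2},\dots,\frac{x_d-a_d}{w_d}\Big),
\]
where $a_j,w_j$ are the lower faces and widths of $B$.

\begin{lemma}\label{lem:bump}
There are constants $R$ and $c$ with the following property. Let level $k$ of $Q$ split variable $1$, and suppose
\[
h_k\le1/R,\qquad 0<Rs\le\rho\le h_k/R,\qquad K>k,\qquad h_K\ge Rs.
\]
Let $\mathcal B$ be any set of nodes of depth $k$ in $Q$, and put $e=\sum_{B\in\mathcal B}e_B$. Then $T(\mu+e)$ contains every node of $T(\mu)$ of depth $k$ in $Q$, with the same label and box. For each $B\in\mathcal B$, the descendants of $B$ at depth $K$ satisfy
\[
\sum_v|A_v\triangle A'_v|\ge c2^{-k}s/h_K.
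\]
\end{lemma}

\begin{proof}
The constants below do not depend on $R$, which is chosen last. Note that $|e|\le Cs$ and $|\nabla e|\le Cs/\rho$.

\emph{Above level $k$.} Let $A$ be a strict ancestor of a depth-$k$ node of $Q$, and suppose that it is also a node of the student. By Lemma~\ref{lem:step} with $r=\infty$, the student splits the correct variable, within $Cs$ of the true threshold. Each bump is supported at distance at least $ch_k>Cs$ from the boundary of its node, and the true cut does not cross the interior of that node. So each bump in $A$ lies entirely on one side of either cut. Bumps have integral zero, so $D_e=0$ at both cuts. By uniqueness of the optimal split of $\mu$, the cuts coincide. Induction from the root proves the first claim.

\emph{At $B\in\mathcal B$.} Lemma~\ref{lem:step} gives $|\xi_B|\le Cs$. At the student's threshold,
\[
F_e=s\phi(\xi_B/\rho)+O(s\rho/h_k)=s(1+O(1/R)).
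\]
Lemma~\ref{lem:mean}(i) then gives $\xi_B\le-cs$.

\emph{Below $B$.} We show by induction that the labels agree and $E_v\le C_1s$ down to depth $K$. Let $v$ have depth $l$, with $k<l<K$. Since $s\le h_l/R$, Lemma~\ref{lem:step} applies for large $R$. The student splits the correct variable $j$, and its threshold is within a small fraction of $h_l$ of the true one. We claim that
\begin{equation}\label{eq:fresh}
|F_e(A'_v;j,t'_v)|\le Cs\min(h_l/\rho,\ \rho/h_l).
\end{equation}
The first bound follows from the gradient bound. It implies the second when $h_l\le C\rho$, so suppose $h_l>C\rho$. The means of $e$ on the two children are $O(s\rho/h_l)$. So is the slice mean if $j\ne1$. If $j=1$, the true threshold is at distance at least $ch_l$ from $t_B$, because $A_v$ lies on one side of $t_B$. The student's slice then misses the support of $e_B$. This proves \eqref{eq:fresh}.

By Lemma~\ref{lem:mean}(i), the same bound holds for $|\xi_v|$. Its sum over $l$ is at most $Cs$, so \eqref{eq:rec} closes the induction with $C_1$ independent of $R$.

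\emph{Mean displacement.} We have $\xi_v=0$ unless $A'_v$ meets the slab $|x_1-t_B|\le\rho$. By comparing volumes, this happens for a fraction at most $C(h_l+\rho)/h_k$ of the nodes of level $l$ in $B$. With \eqref{eq:fresh}, this gives
\[
\sum_{k<l<K}\avg_{|v|=l}|\xi_v|\le\frac{Cs}{h_k}\sum_{l>k}\min(h_l,\rho)\le Cs\frac{\rho}{h_k}\Big(1+\log\frac{h_k}{\rho}\Big)\le Cs\frac{\log R}{R}.
\]
The terms $h_l^\alpha E_v$ sum to at most $CsR^{-\alpha}$, and $z_B=0$. For large $R$, the term $\xi_B$ dominates and $|Z|\ge cs$. Lemma~\ref{lem:mean}(ii) completes the proof.
\end{proof}

\begin{thm}[The thresholds are exact]\label{th:sharp}
Let $\mu$ be regular, $2\le r\le\infty$, $\delta_n\to0$ and $\liminf2^{K_n}/L_r(\delta_n)>0$. There are teachers with $\|f_n-\mu\|_r\le\delta_n$ and
\[
\limsup_n\Agr_{K_n}(T(\mu),T(f_n))<1.
\]
\end{thm}

\begin{proof}
We drop the index $n$. Since agreement is nonincreasing in depth, we may replace $K$ by any smaller depth.

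\emph{Case $r<\infty$.} Fix a node $B\subset Q$ that splits variable $1$ and has $h_k\le1/R$. Take $s=c\delta^{r/(r+1)}$, $\rho=Rs$ and $f=\mu+e_B$. For small $c$, we have $\|e_B\|_r\le Cs\rho^{1/r}\le\delta$. If $h_K<Rs$, decrease $K$ to the largest depth with $h_K\ge Rs$. In either case $s/h_K$ is bounded below, and $K\to\infty$. Lemma~\ref{lem:bump} gives the result.

\emph{Case $r=\infty$.} Let $R'$ be a large constant. Decreasing $K$ if necessary, we may assume
\[
c'\le K\delta/h_K\le1/R'
\]
for some $c'>0$. Indeed, if no decrease is needed, the hypothesis $h_K\le C\delta\log(1/\delta)$ implies $K\ge c\log(1/\delta)$, and the lower bound follows. Again $K\to\infty$.

On each true node of depth $K$, define $e(x)=\delta\cos(2\pi(x_1-a_1)/w_1)$, using the face and width of that node. Let $f=\mu+e$. The function $e$ has mean zero on every true node of depth at most $K$. It is continuous along almost every line parallel to the first axis, so $F_e(A';1,\cdot)$ is continuous. By \eqref{eq:sup}, all good labels down to depth $K$ are present in the student, with $E_v\le Ch_K/R'$.

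Let $v$ be a node in $Q$ of depth less than $K$ that splits variable $1$. The means of $e$ on the student's two children are $O(\delta/R')$, since they vanish on the true children. Apart from a fraction $O(1/R')$, the student's slice lies in $A_v$. There it is within $Ch_K/R'$ of the true cut, which is a face of the adjacent depth-$K$ nodes. These nodes have widths at least $ch_K$, so $e=\delta(1+O(1/R'))$ on this part of the slice. Hence $F_e=\delta(1+O(1/R'))$, and $\xi_v\le-c\delta$ by Lemma~\ref{lem:mean}(i).

At least $cK$ levels split variable $1$. By \eqref{eq:sup}, $z_Q=O(\delta)$, and the terms $h_l^\alpha E_v$ sum to at most $C\delta\sum_llh_l^\alpha=O(\delta)$. So $|Z|\ge cK\delta$ for $B=Q$. Lemma~\ref{lem:mean}(ii) gives $1-\Agr_K\ge cK\delta/h_K\ge cc'$.
\end{proof}

\subsection{Recovery from data}

Let $C^\beta$ be the H\"older class in which derivatives of order $\lceil\beta\rceil-1$ are H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$. In model \eqref{eq:model}, local polynomial regression gives estimators $\hat f_n$ such that, uniformly over any bounded subset of $C^\beta$,
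\begin{equation}\label{eq:stone}
P_\mu\big\{\|\hat f_n-\mu\|_\infty>C(\log n/n)^{\beta/(2\beta+d)}\big\}\to0
\end{equation}
for some $C$ \citep{stone}.

\begin{thm}[Distillation attains the minimax exponent]\label{th:minimax}
Assume model \eqref{eq:model}. Let $\beta>1$ and let $\mu_0\in C^\beta$ be regular. Let $b_n\to0$ with $b_n\ge n^{-\beta/(2\beta+d)}$, and put
\[
\mathcal F_n=\{\mu:\|\mu-\mu_0\|_{C^\beta}\le1,\ \|\mu-\mu_0\|_\infty\le b_n\}.
\]
\begin{itemize}
\item[(i)] If $2^{K_n}=o(n^{d\beta/(2\beta+d)}(\log n)^{-3d/2})$, then every teacher satisfying \eqref{eq:stone} has
\[
\inf_{\mu\in\mathcal F_n}E_\mu\Agr_{K_n}(T(\mu),T(\hat f_n))\to1.
\]
The same holds for CART grown on $n^{C'}$ uniform pseudo-observations from $\hat f_n$, for a large enough constant $C'$.
\item[(ii)] If $\liminf2^{K_n}n^{-d\beta/(2\beta+d)}>0$, then all estimators $\widehat T_n$, including randomized ones, have
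\[
\limsup_n\inf_{\mu\in\mathcal F_n}E_\mu\Agr_{K_n}(T(\mu),\widehat T_n)<1.
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) For each $\eta$ and all large $n$, Theorem~\ref{th:upper} applies to all of $\mathcal F_n$ with one constant, taking $\alpha=\min(\beta-1,1)$ and $r=\infty$. With $\delta$ from \eqref{eq:stone}, we have $2^{K_n/d}K_n\delta\to0$, because $K_n=O(\log n)$ and $\beta/(2\beta+d)<1/2$. Outside the event in \eqref{eq:stone} the teacher is bounded. By \eqref{eq:conc}, a large power of $n$ pseudo-observations then makes the term involving $\tau$ vanish.

(ii) We use Assouad's method \citep{tsy}. Choose a level $k$ of the anchor $Q$ of $\mu_0$ that splits variable $1$ and has $h_k\asymp n^{-1/(2\beta+d)}$. Put $\rho=h_k/R$ and $s=c_1h_k^\beta$. Since $\beta>1$, we have $Rs\le\rho$ for large $n$. Decreasing $K$ if necessary, we may assume $Rs\le h_K\le Cs$. In particular $K>k$.

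For each set $\mathcal B$ of depth-$k$ nodes in $Q$, let $\mu_{\mathcal B}=\mu_0+\sum_{B\in\mathcal B}e_B$. The bumps have disjoint supports and derivatives of order $i$ bounded by $Csh_k^{-i}$. So $\mu_{\mathcal B}\in\mathcal F_n$ if $c_1$ is small. Define
\[
\ell_B(\mathcal B)=\sum_v|\widehat A_v\triangle A_v^{\mathcal B}|,
\]
where $v$ runs over the labels of the depth-$K$ descendants of $B$ in $T(\mu_0)$, and the boxes belong to $\widehat T_n$ and $T(\mu_{\mathcal B})$. Then $1-\Agr_K\ge\frac12\sum_B\ell_B(\mathcal B)$.

Let $B\notin\mathcal B$ and $\mathcal B'=\mathcal B\cup\{B\}$. By Lemma~\ref{lem:bump}, $B$ is a node of both trees. Since $\mu_{\mathcal B}=\mu_0$ on $B$, the subtree of $T(\mu_{\mathcal B})$ under $B$ is that of $T(\mu_0)$. The same lemma and the triangle inequality give
\[
\ell_B(\mathcal B)+\ell_B(\mathcal B')\ge c2^{-k}.
\]
The Kullback--Leibler divergence between the two data distributions is $n\|e_B\|_2^2/(2\sigma^2)\le Cns^2h_k^d$. This is at most $1/2$ for small $c_1$. By Pinsker's inequality the total variation distance is at most $1/2$, so
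\[
E_{\mathcal B}\ell_B(\mathcal B)+E_{\mathcal B'}\ell_B(\mathcal B')\ge c2^{-k-1}.
\]
Average over $\mathcal B$ and sum over the nodes $B$, of which there are at least $c2^k$. The average of $E_{\mathcal B}(1-\Agr_K)$ is bounded below by a positive constant.
\end{proof}

\begin{thm}[Direct fitting]\label{th:odt}
Assume model \eqref{eq:model} with $\mu$ regular, and let $\widehat T_n$ be the CART tree of the data.
\begin{itemize}
\item[(i)] If $\liminf2^{K_n}n^{-d/(d+2)}>0$, then $\limsup_nE\Agr_{K_n}(T(\mu),\widehat T_n)<1$.
\item[(ii)] If $d\ge2$ and $2^{K_n}=o((n/\log^5n)^{d/(d+2)})$, then $\widehat T_n$ recovers $2^{K_n}$ leaves.
\end{itemize}
\end{thm}

\begin{proof}
(i) Suppose the expected agreement tends to one along a subsequence. Decreasing $K$, we may assume $2^K\asymp n^{d/(d+2)}$. Fix a descendant of an anchor that lies in the open cube. It has at least $c2^K$ descendants at depth $K-1$. So one of them, a nonrandom node $A$, has children satisfying $E\sum_v|A_v\triangle\widehat A_v|=o(2^{-K})$. Passing to a subsequence, we may assume that its split variable $j$ is fixed.

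Rescale coordinates so that $A$ becomes $[0,1]^d$. Its true threshold tends to $1/2$. For boxes, convergence in measure to a nondegenerate box implies convergence of the faces. So with probability tending to one, $\widehat T_n$ has a node $\widehat A$ that is split on $j$ at some $\hat t$, where $\widehat A\to[0,1]^d$ and $\hat t\to1/2$ in probability.

Let $N$ count the observations in the rescaled box $[-1,2]^d$. With probability tending to one, $N\asymp nh_K^d\asymp h_K^{-2}$. Given $N$, the rescaled inputs and their errors are an independent sample from a fixed law. For a box $A'\subset[-1,2]^d$ split on $j$ at $t$, write
\[
G_n(A',t)=\Big(\frac{N_LN_R}{N_L+N_R}\Big)^{1/2}(\bar\varepsilon_R-\bar\varepsilon_L).
\]
The oscillation of $\mu$ on this region is $O(h_K)$. So with probability tending to one, uniformly in $(A',t)$,
\[
\big|(n\widehat\Delta)^{1/2}-\sigma|G_n(A',t)|\big|\le C\sqrt N\,h_K\le C_0.
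\]
Boxes form a VC class. Thus $\{1_{A'}\}$ is Glivenko--Cantelli and $\{\varepsilon1_{A'}\}$ is Donsker \citep{vw}. By asymptotic equicontinuity, replacing $(\widehat A,\hat t)$ by $([0,1]^d,1/2)$ changes $G_n(\widehat A,\hat t)$ and $G_n(\widehat A,1/4)$ by $o_P(1)$. These two statistics therefore converge jointly to standard normals with correlation $1/\sqrt3$. With positive limiting probability,
\[
\sigma|G_n(\widehat A,1/4)|>\sigma|G_n(\widehat A,\hat t)|+2C_0.
\]
The split at $1/4$ is then strictly better than the split CART chose, a contradiction.

(ii) By \eqref{eq:conc}, $\widehat T_n$ is $\tau$-greedy for $\mu$ with $\tau=C\sqrt{\log n/n}$, with probability at least $1-1/n$. Apply Theorem~\ref{th:upper} with $f=\mu$. For $d\ge2$, the bound is at most $\eta+CK\tau^{1/2}2^{K(d+2)/(4d)}=\eta+o(1)$.
\end{proof}

\subsection{Almost every smooth function is regular}

\begin{thm}[Regularity is typical]\label{th:generic}
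Let $P$ be a Gaussian measure on $C^3([0,1]^d)$ with full support. Then $P$-almost every $\mu$ is regular.
\end{thm}

\begin{proof}
The Cameron--Martin space $\mathcal H$ of $P$ is dense in $C^3$. Let $V\subset\mathcal H$ be a finite-dimensional subspace. A sample from $P$ is the sum of a nondegenerate Gaussian vector in $V$ and an independent remainder \citep{bog}. By Fubini's theorem, a universally measurable set is $P$-null if it meets every translate of $V$ in a Lebesgue-null set. This is the probe argument of \citet{hsy}. The exceptional sets to which we apply it are projections of Borel sets, so they are universally measurable.

\emph{Step 1: nodes shrink to points.} We first show that, almost surely, no slice mean $t\mapsto\bar\mu(t)$ of any box is constant on an interval. The other sides of the box may have length zero, with means defined by parametrizing over the unit cube.

Fix $j$ and distinct rationals $t_0,\dots,t_{2d-1}$ in $(0,1)$. Let $y$, in a compact subset of $\mathbb R^{2d-2}$, list the faces in the other coordinates. The map
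\[
\Psi_\mu(y)=\big(\bar\mu(t_i)-\bar\mu(t_0)\big)_{1\le i\le2d-1}
\]
is linear in $\mu$ and Lipschitz in $y$. For $1\le l\le 2d-1$, choose $\varphi_l\in\mathcal H$ close to a smooth function of $x_j$ that is one at $t_l$ and zero at the other $t_i$. The matrix $J(y)$ with columns $\Psi_{\varphi_l}(y)$ is then uniformly close to the identity. The vectors $s$ for which $\Psi_{\mu+\sum s_l\varphi_l}$ has a zero form the image of the Lipschitz map $y\mapsto-J(y)^{-1}\Psi_\mu(y)$. This image is null in $\mathbb R^{2d-1}$. A countable union proves the claim. In particular, the best split of every box has $D_\mu\neq0$.

We next use a compactness argument in the manner of \citet{sbv}. Suppose a branch $A_k$ decreases to a box $A_\infty$ with a side of positive length. Rescaled to the unit cube, the restrictions of $\mu$ converge uniformly. By \eqref{eq:basic}, so do the criteria $D_\mu(A_k;\cdot)$. The limit is not identically zero, by the claim. It vanishes for the degenerate coordinates of $A_\infty$, and it tends to zero as $u\to0$ or $1$. So every late split uses a nondegenerate coordinate and has $u$ bounded away from $0$ and $1$. One of these widths must then tend to zero, a contradiction.

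\emph{Step 2: condition (R1).} Fix a label $v$. Let $U_v$ be the set of $\mu$ for which $v$ is present and all its strict ancestors satisfy (R1). As in Lemma~\ref{lem:good}, $U_v$ is open. By the implicit function theorem, $\mu\mapsto A_v(\mu)$ is $C^1$ on it. So $D$ and $F$, evaluated on $A_v(\mu)$ at the split $(j,u)$, are $C^1$ in $(\mu,u)$. By induction on depth, it suffices to show that the following two events are null within $U_v$:
\begin{itemize}
\item[(1)] some split of $A_v$ has $F=\partial_uF=0$;
\item[(2)] $A_v$ has two optimal splits, with $D\ne0$.
\end{itemize}
Let $\varphi$ be smooth, with integral zero and compact support in the interior of $A_v(\mu)$. Then $F_\varphi=0$ at the cut of every strict ancestor. Local uniqueness gives $A_v(\mu+s\varphi)=A_v(\mu)$ for small $s$. So the derivatives of $D$ and $F$ in the direction $\varphi$ are $D_\varphi$ and $F_\varphi$.

In case (1), a narrow bump at the cut has $F_\varphi\ne0$. In case (2), the derivatives of $|D|$ at the two splits are inner products of $\varphi$ with two distinct step functions of mean zero. They differ for some such $\varphi$. Directional derivatives are continuous in the direction. Hence in each case the same inequality holds for some $\varphi$ in a fixed countable subset of $\mathcal H$ that is dense in $C^3$.

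Fix such a $\varphi$ and any line $s\mapsto\mu+s\varphi$. Near a point with $F=0$ and $\partial_sF\ne0$, the zero set of $F$ is a $C^1$ graph $s=s(u)$. Points where also $\partial_uF=0$ give critical values of $s(u)$. These form a null set by Sard's theorem, and countably many graphs suffice. This handles (1).

For (2), the optimal value $\max_{j,u}|D|$ is locally Lipschitz in $s$, by \eqref{eq:basic} applied to the rescaled functions. It is not differentiable where two maximizers have different $s$-derivatives. Such $s$ form a null set. This proves (R1) almost surely.

\emph{Step 3: no ties at infinite depth.} At each fixed $x$, the gradient and the distinct Hessian entries of $\mu$ have a nondegenerate Gaussian law, because $P$ has full support. By Fubini's theorem, almost every $\mu$ satisfies, for almost every $x$,
\begin{equation}\label{eq:q}
\partial_j\mu\ne0\ \text{ for all }j,\qquad q_{ij}:=\partial_i\mu\,\partial_{jj}\mu-3\,\partial_j\mu\,\partial_{ij}\mu\ne0\ \text{ for all }i\ne j.
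\end{equation}
Fix $\mu$ satisfying \eqref{eq:q} and the conclusions of Steps 1 and 2. If $d=1$, we are done. Otherwise, almost every point lies in a node $B$ on which all partial derivatives are bounded away from zero, and which is small enough for Lemma~\ref{lem:branch} to apply with $\alpha=1$ to all its descendants. Fix such a $B$ and $i\ne j$. For a descendant $A$, define
\[
\Phi(A)=\log\frac{|\partial_j\mu(m(A))|\,w_j\,2^{N_j}}{|\partial_i\mu(m(A))|\,w_i\,2^{N_i}},
\]
where the splits are counted from $B$. We show that $\Phi(A_k(x))$ converges and that its limit has no atoms.

Let $A$ have diameter $h$ and be split on variable $l$ at $m_l(A)+\zeta$. Let $\gamma$ and $H$ be the gradient and Hessian at its center. Lemmas~\ref{lem:small} and~\ref{lem:branch} give $\zeta=O(h^2)$ and $w_l\ge ch$. In the second-order Taylor expansion at the center, mixed terms have zero slice means, and terms free of $x_l$ do not contribute to $F$. Therefore
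\[
0=F_\mu=\frac{\gamma_l\zeta}{2}+H_{ll}\Big(\frac{\zeta^2}{3}-\frac{w_l^2}{24}\Big)+O(h^3),
\qquad\text{so}\qquad\zeta=\frac{H_{ll}w_l^2}{12\gamma_l}+O(h^3).
\]
In the right and left children $A^\pm$, the center moves by $\pm w_l/4+O(h^2)$ along the $l$th axis. The logarithm of $2^{N_l}w_l$ changes by $\mp H_{ll}w_l/(6\gamma_l)+O(h^2)$. Hence
\begin{equation}\label{eq:inc}
\Phi(A^\pm)-\Phi(A)=\pm w_l\Gamma_l(A)+O(h^2),
\end{equation}
where all $\Gamma_l$ are bounded and
\[
\Gamma_j(A)=\frac{H_{jj}}{12\gamma_j}-\frac{H_{ij}}{4\gamma_i}=\frac{q_{ij}(m(A))}{12\gamma_i\gamma_j}.
\]
The children have relative volumes $1/2+O(h)$. So the increment \eqref{eq:inc} is $O(h)$, while its mean over $A$ is $O(h^2)$. Diameters decay geometrically by Lemma~\ref{lem:branch}(i). Therefore $\Phi_\infty(x)=\lim_k\Phi(A_k(x))$ exists, and
\begin{equation}\label{eq:mart}
\sup_{x\in A}|\Phi_\infty(x)-\Phi(A)|\le Ch,\qquad\Big|\frac1{|A|}\int_A(\Phi_\infty-\Phi(A))\Big|\le Ch^2,
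\end{equation}
where we ignore the null set of points lying on cuts.

Suppose $\{\Phi_\infty=\lambda\}$ has positive volume for some $\lambda$. By L\'evy's zero--one law, it contains a point $x$ with $q_{ij}(x)\ne0$ such that its relative volume in $A_k(x)$ tends to one. The two bounds in \eqref{eq:mart} then give $\lambda-\Phi(A_k(x))=o(\diam A_k(x))$. So the increments of $\Phi$ along this branch are $o(\diam A_k(x))$. But the branch shrinks to a point, so it splits variable $j$ infinitely often. At all late such steps, \eqref{eq:inc} has modulus at least $c\diam A_k(x)$. This is a contradiction.

Thus $\Phi_\infty\notin(\log2)\mathbb Z$ almost everywhere, for each pair $i\ne j$. It follows that $\theta(A_k(x),\nabla\mu(x))$ has a positive limit for almost every $x$, which completes (R2).
\end{proof}

\end{document}
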